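\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\newcommand{\stn}{\|_{\mathrm{E}}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}}
\newcommand{\Qt}{\widetilde{\mathbb{Q}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dx}{\dd\bx}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A coupling proof of the convergence of sequential quasi-Monte Carlo smoothing algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GCsmooth} proved that the sequential quasi-Monte Carlo (SQMC) version of forward filtering backward sampling is consistent for the extreme norm. Their proof bounds the discrepancy of transformed point sets through covering arguments. We give a short, self-contained proof that needs no such bound. A point drawn at random from the input point set is coupled with a uniform vector, and the trajectory computed from that point is shown to converge almost surely to an exact draw from the smoothing distribution. The argument covers the forward pass, the backward pass and its continuous variant. It uses no H\"older condition and no lower bound on the transition densities or the potential functions. That this lower bound is unnecessary was conjectured by \citet{GCsmooth}.
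\end{abstract}

\section{Introduction}

In a state-space model, a Markov chain $(\bx_t)_{t\geq0}$ is seen only through noisy observations. Filtering is the computation of the law of the current state given the data collected so far, and smoothing that of the law of the whole path $\bx_{0:T}$ given all the data. A standard smoothing method runs a particle filter and then draws trajectories backward in time among the particles \citep{GDW}.

Sequential quasi-Monte Carlo (SQMC), due to \citet{SQMC}, drives both passes with evenly spread point sets instead of independent random numbers, after sorting the particles along the Hilbert curve. The main result of \citet{GCsmooth}, hereafter GC, is that the empirical distribution of the resulting trajectories converges to the smoothing distribution in the extreme norm. It is stated as their Theorem~6 for a continuous modification of the backward pass, and as their Corollary~2 for the algorithm itself. (We follow the numbering of the arXiv version.)

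The proof of GC has four stages. They extend the discrepancy bound of \citet{HM} to H\"older maps. They show that the estimated backward kernels converge uniformly. They treat the continuous backward pass by covering the boundary of the image of a box with the cells of an anisotropic grid. Lastly, they compare the discrete pass with the continuous one. This comparison needs the transition densities and potentials to be bounded away from zero, a condition which they conjecture can be dropped.

Our proof has none of these stages. Since the smoothing distribution has a density, weak convergence is enough. The empirical distribution of the trajectories is the law of a single trajectory, the one computed from a randomly chosen input point $U^N$, and we may arrange that $U^N$ converges almost surely to a uniform vector $U$. Each backward step inverts a univariate distribution function. This operation passes to the limit except at countably many arguments, which a fresh coordinate of $U$ avoids with probability one. The trajectory therefore converges almost surely, one time step after another. This gives both results of GC under weaker assumptions, and proves their conjecture.

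The tools are classical. The coupling is that of \citet{Skorokhod}, built from inverse distribution functions as in \citet[Theorem 25.6]{Bill95}; couplings along the Hilbert curve also appear in \citet{Li}. Passing to the limit through a succession of varying kernels is the subject of \citet{Karr} and of \citet[Lemma A.1]{vH}. \citet{CD} study particle filters through weak convergence, and \citet{CDO} analyse Markov chain quasi-Monte Carlo by a coupling with an ideal sampler. The closest work is that of \citet[Theorem 9]{GCW}. Building on \citet[Theorem 3]{SQMC}, they relate weak convergence to convergence of the discrepancy, show that the Hilbert curve and its pseudo-inverse preserve both, and deduce the consistency of resampling schemes. What we add is to work along one coupled trajectory. This handles the feature specific to the backward pass, namely that every trajectory resamples from its own distribution. We know of no earlier proof for that pass other than the one in GC.

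Section~\ref{sec:prelim} sets the notation and describes SQMC. Section~\ref{sec:results} gives three elementary lemmas and the consistency of the forward pass. The main theorem is in Section~\ref{sec:back}, and Section~\ref{sec:conclusion} discusses its scope. All proofs are in the appendices, and none of them uses a result of GC or of \citet{SQMC}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and notations}

Let $\setX=[0,1)^d$, write $\lambda_k$ for the Lebesgue measure on $[0,1]^k$ and $a:b$ for $\{a,\dots,b\}$, and fix a horizon $T$. The model consists of an initial law $m_0$, Markov kernels $m_t$ on $\setX$, and non-negative potentials $G_0(\bx_0)$ and $G_t(\bx_{t-1},\bx_t)$, $t\in1:T$. As in GC, $m_0$ and $m_t$ have Lebesgue densities, written $m_0(\bx_0)$ and $m_t(\bx_{t-1},\bx_t)$. The smoothing distribution at time $t$ is
\[
\Qt_t(\dx_{0:t})=\frac1{Z_t}\,G_0(\bx_0)m_0(\dx_0)\prod_{s=1}^tG_s(\bx_{s-1},\bx_s)m_s(\bx_{s-1},\dx_s),
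\]
where $Z_t\in(0,\infty)$ is the normalising constant. The filtering distribution $\Q_t$ is the law of $\bx_t$ under $\Qt_t$. Both are absolutely continuous. At $t=0$, arguments that refer to time $t-1$ are to be omitted.

\subsection{Extreme norm and weak convergence}

For probability measures $\pi,\pi'$ on $[0,1]^k$, let
\[
\|\pi-\pi'\stn=\sup_B|\pi(B)-\pi'(B)|,
\]
where $B$ ranges over the boxes $\prod_{i=1}^k[a_i,b_i]$ with $0\leq a_i<b_i<1$. A point set $\bu^{1:N}$ in $[0,1)^k$, whose points may depend on $N$, has empirical measure $\Sop(\bu^{1:N})=N^{-1}\sum_n\delta_{\bu^n}$ and discrepancy $D(\bu^{1:N})=\|\Sop(\bu^{1:N})-\lambda_k\stn$.

Measures on $[0,1)^k$ are viewed as measures on the closed cube, $\Rightarrow$ denotes weak convergence, and limits are taken as $N\to\infty$. We use two textbook facts \citep[see][Section 2]{Bill99}. The first is that $D(\bu^{1:N})\to0$ implies $\Sop(\bu^{1:N})\Rightarrow\lambda_k$. The second is that, if $\pi^N\Rightarrow\pi$, then
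\begin{equation}\label{eq:port}
\pi^N(\varphi)\to\pi(\varphi)\quad\text{for every bounded Borel $\varphi$ that is continuous $\pi$-a.e.}
\end{equation}

\subsection{Inverse CDF and Rosenblatt transform}

A probability measure $\nu$ on $[0,1]$ has cumulative distribution function (CDF) $F_\nu(s)=\nu([0,s])$. Its inverse $F_\nu^{-1}:(0,1]\to[0,1]$ is defined by
\begin{equation}\label{eq:galois}
F_\nu^{-1}(u)\leq s\iff u\leq F_\nu(s).
\end{equation}
This function is non-decreasing and left-continuous, and maps the uniform law to $\nu$. It has at most countably many jumps, and none if $F_\nu$ is strictly increasing. What an algorithm returns for the input $u=0$ is a matter of convention, and any convention is allowed below.

The Rosenblatt transform $F_{m_t}(\bx',\bx)$ is the vector whose $i$-th coordinate is the conditional CDF of $x_i$ given $x_{1:i-1}$ under $m_t(\bx',\cdot)$. Inverting these CDFs in turn at $v_1,\dots,v_d\in[0,1)$ gives a point $F_{m_t}^{-1}(\bx',\bv)$ of $\setX$. Its law is $m_t(\bx',\cdot)$ when $\bv$ is uniform.

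\subsection{The Hilbert space-filling curve}

Let $H:[0,1]\to[0,1]^d$ be the Hilbert curve (the identity if $d=1$) and let $h:[0,1]^d\to[0,1]$ be a Borel pseudo-inverse. We need only the following (see Appendix~\ref{app:hilbert}):
\begin{equation}\label{eq:hilbert}
H\circ h=\mathrm{id},\qquad H\text{ is continuous},\qquad h\text{ is continuous $\lambda_d$-a.e.}
\end{equation}
For a probability measure $\pi$ on $[0,1]^d$, let $\pi_h$ be its image under $h$, and define
\[
q_\pi=H\circ F_{\pi_h}^{-1}.
\]
Since $H\circ h=\mathrm{id}$, the variable $q_\pi(U)$ has law $\pi$ when $U$ is uniform. When $\pi$ is a weighted set of particles, $q_\pi(u)$ is found by sorting the particles according to $h$ and taking the first one at which the cumulative weight reaches $u$. This is the selection rule of SQMC.

\subsection{Sequential quasi-Monte Carlo}

The forward pass (Algorithm~2 of GC) takes a point set $\bu_0^{1:N}$ in $[0,1)^d$ and, for $t\in1:T$, point sets $\bu_t^{1:N}$ with $\bu_t^n=(u_t^n,\bv_t^n)\in[0,1)\times[0,1)^d$. It sets $\bx_0^n=F_{m_0}^{-1}(\bu_0^n)$ and, for $t\in1:T$,
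\[
\hat\bx_{t-1}^n=q_{\Qh^N_{t-1}}(u_t^n),\qquad \bx_t^n=F_{m_t}^{-1}(\hat\bx_{t-1}^n,\bv_t^n),\qquad n\in1:N,
\]
where, for $t\in0:T$,
\[
\Qh_t^N=\sum_{n=1}^NW_t^n\delta_{\bx_t^n},\qquad
W_t^n=\frac{G_t(\hat\bx_{t-1}^n,\bx_t^n)}{\sum_{j=1}^NG_t(\hat\bx_{t-1}^j,\bx_t^j)}.
\]
If the denominator vanishes, we take equal weights.

\section{Preliminary results}\label{sec:results}

\subsection{Two classical facts}

The first lemma is a form of P\'olya's theorem \citep[see][]{Rao}, and the second is the usual convergence of inverse CDFs. Both are proved in Appendix~\ref{p:classical}.

\begin{lemma}\label{lem:polya}
If $\pi^N\Rightarrow\pi$ on $[0,1]^k$ and $\pi\ll\lambda_k$, then $\|\pi^N-\pi\stn\to0$.
\end{lemma}

\begin{lemma}\label{lem:quantile}
Let $\nu^N,\nu$ be probability measures on $[0,1]$ with $F_{\nu^N}\to F_\nu$ pointwise on $(0,1)$. If $u^N\to u\in(0,1)$ and $F_\nu^{-1}$ is continuous at $u$, then $F_{\nu^N}^{-1}(u^N)\to F_\nu^{-1}(u)$.
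\end{lemma}

\subsection{Continuity of selection along the Hilbert curve}

Let $J(\pi)$ be the countable set made of $0$, $1$ and the jump points of $F_{\pi_h}^{-1}$. The next lemma, proved in Appendix~\ref{p:key}, says that $q_\pi(u)$ is jointly continuous in $\pi$ and $u$ outside this set.

\begin{lemma}\label{lem:key}
Let $\pi^N\Rightarrow\pi$ on $[0,1]^d$ with $\pi\ll\lambda_d$, and let $u^N\to u\notin J(\pi)$. Then $q_{\pi^N}(u^N)\to q_\pi(u)$. More generally,
\[
H\big(F_{\nu^N}^{-1}(u^N)\big)\to q_\pi(u)
\]
for any probability measures $\nu^N$ on $[0,1]$ such that $\|\nu^N-\pi_h^N\stn\to0$.
\end{lemma}

The dimension $d$ is arbitrary here. Taking $Y^N=q_{\pi^N}(\xi)$ and $Y=q_\pi(\xi)$, with one uniform variable $\xi$, gives the case of Skorokhod's representation theorem that we need.

\begin{corollary}\label{cor:coupling}
If $\pi^N\Rightarrow\pi$ on $[0,1]^k$ and $\pi\ll\lambda_k$, there are random vectors $Y^N\sim\pi^N$ and $Y\sim\pi$ on a common probability space such that $Y^N\to Y$ almost surely.
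\end{corollary}

\subsection{Consistency of SQMC}

\begin{thm}\label{thm:forward}
Suppose that, for every $t\in0:T$, $D(\bu_t^{1:N})\to0$ and
\begin{description}
\item[(A1)] $G_t$ is continuous and bounded;
\item[(A2)] $F_{m_t}(\bx',\bx)$ is continuous in $(\bx',\bx)$ and, for $i\in1:d$, its $i$-th coordinate is strictly increasing in $x_i$.
\end{description}
Then $\Qh_t^N\Rightarrow\Q_t$ and $\|\Qh_t^N-\Q_t\stn\to0$ for every $t\in0:T$.
\end{thm}

The proof is in Appendix~\ref{p:forward}.

\section{SQMC backward smoothing}\label{sec:back}

\subsection{Backward decomposition}

For $t\in1:T$ and a probability measure $\pi$ on $\setX$, let
\begin{equation}\label{eq:kernel}
\M_{t,\pi}(\bz,\dx)=\frac{m_t(\bx,\bz)G_t(\bx,\bz)\,\pi(\dx)}{\int m_t(\bx',\bz)G_t(\bx',\bz)\,\pi(\dx')}.
\end{equation}
If $\bz\notin\setX$, or if the denominator is not in $(0,\infty)$, we set $\M_{t,\pi}(\bz,\cdot)=\pi$. We write $\M_t$ for this kernel when $\pi=\Q_{t-1}$, and $\M_t^N$ when $\pi=\Qh_{t-1}^N$.

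For $\pi=\Q_{t-1}$, the denominator in \eqref{eq:kernel} is $Z_t/Z_{t-1}$ times a density of $\Q_t$ at $\bz$. Hence
\[
\Q_t(\dx_t)\M_t(\bx_t,\dx_{t-1})=\frac{Z_{t-1}}{Z_t}\,\Q_{t-1}(\dx_{t-1})\,G_t(\bx_{t-1},\bx_t)\,m_t(\bx_{t-1},\dx_t),
\]
and induction on $T$ gives the well-known formula
\begin{equation}\label{eq:decomp}
\Qt_T(\dx_{0:T})=\Q_T(\dx_T)\prod_{t=1}^T\M_t(\bx_t,\dx_{t-1}).
\end{equation}

\subsection{Full backward smoothing}

The backward pass (Algorithm~3 of GC) takes a point set $\tilde\bu^{1:N}$ in $[0,1)^{T+1}$, whose coordinates we index by time. For $n\in1:N$, it computes
\begin{equation}\label{eq:back}
\tilde\bx_T^n=q_{\Qh_T^N}(\tilde u_T^n),\qquad
\tilde\bx_{t-1}^n=q_{\M_t^N(\tilde\bx_t^n,\cdot)}(\tilde u_{t-1}^n),\quad t=T,\dots,1.
\end{equation}

GC also consider a pass in which the step CDFs inverted in \eqref{eq:back} are replaced by continuous approximations. To treat both at once, we call \emph{approximate backward pass} any recursion
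\begin{equation}\label{eq:approx}
s_T^n=F_{\nu^N}^{-1}(\tilde u_T^n),\qquad
s_{t-1}^n=F_{K_t^N(s_t^n,\cdot)}^{-1}(\tilde u_{t-1}^n),\qquad
\tilde\bx_t^n=H(s_t^n),
\end{equation}
where the probability measures $\nu^N$ and the Markov kernels $K_t^N$, $t\in1:T$, on the unit interval satisfy
\begin{equation}\label{eq:close}
\|\nu^N-(\Qh_T^N)_h\stn\to0,\qquad
\sup_{s:\,H(s)\in\setX}\|K_t^N(s,\cdot)-\M_t^N(H(s),\cdot)_h\stn\to0.
\end{equation}
The pass \eqref{eq:back} is the case where both differences are zero. The continuous pass of GC (their Section~5.2.3) satisfies \eqref{eq:close} by definition.

\begin{thm}\label{thm:main}
Suppose that the assumptions of Theorem~\ref{thm:forward} hold, that $D(\tilde\bu^{1:N})\to0$, and that, for every $t\in1:T$,
\begin{description}
\item[(A3)] $m_t(\bx,\bz)G_t(\bx,\bz)=c_t(\bz)\,g_t(\bx,\bz)$ on $\setX^2$, where $c_t$ takes values in $(0,\infty)$ and $g_t$ is continuous and bounded.
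\end{description}
Then the trajectories generated by the backward pass \eqref{eq:back}, or by any approximate backward pass, satisfy
\[
\|\Sop(\tilde\bx_{0:T}^{1:N})-\Qt_T\stn\to0.
\]
\end{thm}

The proof is in Appendix~\ref{p:main}.

Theorem~\ref{thm:main} contains Theorem~6 and Corollary~2 of GC. The conclusion and the conditions on the point sets are the same. Condition (A1) is Assumption~2 of their Theorem~1, and (A2) follows from Assumptions~3a and~3b of that theorem. Their hypothesis (H1) is (A3) with $c_t$ equal to the denominator in \eqref{eq:kernel} and $g_t$ equal to their $\tilde G_t$. All of these are assumed in both of their results.

Their other hypotheses are not needed. These are that the particles are distinct, that the filtering densities are positive and bounded, that the conditional densities of $m_t$ are bounded, that $F_{m_t}$ and the CDF of $\M_t$ are H\"older continuous, and their hypothesis (H2). Their Corollary~2 also requires that $G_tm_t$ is uniformly continuous and that
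\begin{equation}\label{eq:lower}
G_t(\bx_{t-1},\bx_t)\,G_{t+1}(\bx_t,\bx_{t+1})\,m_{t+1}(\bx_t,\bx_{t+1})\geq\underline c_t>0.
\end{equation}
The removal of \eqref{eq:lower} is the conjecture stated after that corollary.

\subsection{Marginal smoothing and random point sets}

The same proof gives the other consistency results of GC for backward smoothing (Appendix~\ref{p:cor}). Let
\[
\Qt_T^N(\dx_{0:T})=\Qh_T^N(\dx_T)\prod_{t=1}^T\M_t^N(\bx_t,\dx_{t-1}).
\]
The marginals of this measure are the output of marginal backward smoothing \citep{DGA}.

\begin{corollary}\label{cor:other}
Assume (A1)--(A3).
\begin{enumerate}
\item If $D(\bu_t^{1:N})\to0$ for $t\in0:T$, then $\|\Qt_T^N-\Qt_T\stn\to0$, and the same holds for each marginal.
\item Suppose that the point sets $\bu_0^{1:N},\dots,\bu_T^{1:N},\tilde\bu^{1:N}$ are random, with any dependence, and that their discrepancies tend to zero in probability. Then, for every bounded continuous $\varphi$ on $\setX^{T+1}$ and every $p\in[1,\infty)$, the output of \eqref{eq:back} satisfies
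\[
\E\big|\Sop(\tilde\bx_{0:T}^{1:N})(\varphi)-\Qt_T(\varphi)\big|^p\to0.
\]
The condition on $\tilde\bu^{1:N}$ holds if each $\tilde\bu^n$ is uniform and the variance of $\Sop(\tilde\bu^{1:N})(C)$ tends to zero for every cube $C$.
\end{enumerate}
\end{corollary}

Part~1 is the conclusion of Theorem~2(2) of GC, and Part~2 contains their Theorem~5.

\section{Conclusion}\label{sec:conclusion}

The consistency of both passes of SQMC comes from one property, the continuity of selection stated in Lemma~\ref{lem:key}. The proof uses so little of the setting that it extends in two directions without change.

First, the Hilbert curve enters only through \eqref{eq:hilbert}. These properties also hold for the Lebesgue curve \citep{Sagan}, with $h(\bx)=\sum_{j\geq1}2b_j3^{-j}$, where $(b_j)$ interleaves the binary digits of the coordinates of $\bx$. SQMC therefore remains consistent when the particles are sorted in Z-order. \citet[Section 2.6.3]{CG17} had noted that the original proofs do not easily extend to other curves.

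Second, $\setX$ may be replaced by $(0,1)^d$, and hence by $\mathbb R^d$ through a componentwise logistic map, whose Jacobian is absorbed by $c_t$ in (A3). Theorem~\ref{thm:main} then covers non-degenerate Gaussian autoregressions observed through a bounded continuous likelihood, for which \eqref{eq:lower} fails in general.

Like the results of GC that it recovers, Theorem~\ref{thm:main} gives no rate. Their intermediate results, such as the quantitative extension of the Hlawka--M\"uck bound, are neither used nor reproved here. Estimates of that type remain useful when rates are wanted, as in \citet{Gerber25}.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{Bill95}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Billingsley(1999)]{Bill99}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem[Chen et~al.(2011)]{CDO}
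Chen, S., Dick, J., and Owen, A.~B. (2011). Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.}, 39:673--701.

\bibitem[Chopin and Gerber(2017)]{CG17}
Chopin, N. and Gerber, M. (2017). Sequential quasi-Monte Carlo: introduction for non-experts, dimension reduction, application to partly observed diffusion processes. arXiv:1706.05305.

\bibitem[Crisan and Doucet(2002)]{CD}
Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. \emph{IEEE Trans. Signal Process.}, 50:736--746.

\bibitem[Doucet et~al.(2000)]{DGA}
Doucet, A., Godsill, S., and Andrieu, C. (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. \emph{Stat. Comput.}, 10:197--208.

\bibitem[Gerber(2025)]{Gerber25}
Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

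\bibitem[Gerber and Chopin(2015a)]{SQMC}
Gerber, M. and Chopin, N. (2015a). Sequential quasi Monte Carlo. \emph{J. R. Stat. Soc. B}, 77:509--579.

\bibitem[Gerber and Chopin(2015b)]{GCsmooth}
Gerber, M. and Chopin, N. (2015b). Convergence of sequential quasi-Monte Carlo smoothing algorithms. arXiv:1506.06117.

\bibitem[Gerber et~al.(2019)]{GCW}
Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.}, 47:2236--2260. Numbering as in arXiv:1707.01845.

\bibitem[Godsill et~al.(2004)]{GDW}
Godsill, S.~J., Doucet, A., and West, M. (2004). Monte Carlo smoothing for nonlinear time series. \emph{J. Amer. Statist. Assoc.}, 99:156--168.

\bibitem[He and Owen(2016)]{HO}
He, Z. and Owen, A.~B. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. B}, 78:917--931.

\bibitem[Hlawka and M\"uck(1972)]{HM}
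Hlawka, E. and M\"uck, R. (1972). \"Uber eine Transformation von gleichverteilten Folgen II. \emph{Computing}, 9:127--138.

\bibitem[Karr(1975)]{Karr}
Karr, A.~F. (1975). Weak convergence of a sequence of Markov chains. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 33:41--48.

\bibitem[Li et~al.(2022)]{Li}
Li, T., Meng, C., Xu, H., and Yu, J. (2022). Hilbert curve projection distance for distribution comparison. arXiv:2205.15059.

\bibitem[Ranga Rao(1962)]{Rao}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680.

\bibitem[Sagan(1994)]{Sagan}
Sagan, H. (1994). \emph{Space-Filling Curves}. Springer.

\bibitem[Skorokhod(1956)]{Skorokhod}
Skorokhod, A.~V. (1956). Limit theorems for stochastic processes. \emph{Theory Probab. Appl.}, 1:261--290.

\bibitem[van Handel(2009)]{vH}
van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.}, 119:3835--3861.

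\end{thebibliography}

\appendix

\section{Properties of the Hilbert curve}\label{app:hilbert}

By construction \citep{Sagan,HO}, $H$ is continuous and, for each $j\geq0$, the map $I\mapsto H(I)$ is a bijection from the closed dyadic intervals of length $2^{-jd}$ to the closed dyadic cubes of side $2^{-j}$. A pseudo-inverse satisfies $H\circ h=\mathrm{id}$ by definition.

It remains to check the last claim in \eqref{eq:hilbert}. Let $\bx$ have no dyadic rational coordinate, which is true of almost every point. For each $j$, $\bx$ is interior to one of the cubes $H(I)$ of side $2^{-j}$. That interior meets no other cube of this side, so $h$ maps it into $I$. Thus $h$ varies by at most $2^{-jd}$ on a neighbourhood of $\bx$, for every $j$, and is continuous at $\bx$.

\section{Proofs}

\subsection{Classical facts: Proofs of Lemmas \ref{lem:polya} and \ref{lem:quantile}}\label{p:classical}

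\begin{proof}[Proof of Lemma~\ref{lem:polya}]
Partition $[0,1]^k$ into $L^k$ grid cubes $C$ of side $1/L$. A box lies between two unions of such cubes whose difference has volume at most $2k/L$. Therefore
\begin{equation}\label{eq:grid}
\|\pi^N-\pi\stn\leq\sum_C|\pi^N(C)-\pi(C)|+\sup\{\pi(A):\lambda_k(A)\leq2k/L\}.
\end{equation}
For fixed $L$, the sum tends to zero by \eqref{eq:port}. The last term tends to zero as $L\to\infty$, because $\pi\ll\lambda_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Let $s\in(0,1)$; we use \eqref{eq:galois} throughout. If $s<F_\nu^{-1}(u)$, then $F_\nu(s)<u$. For large $N$ we thus have $F_{\nu^N}(s)<u^N$, that is, $F_{\nu^N}^{-1}(u^N)>s$. If $s>F_\nu^{-1}(u)$, continuity gives $u'>u$ with $F_\nu^{-1}(u')\leq s$, so that $F_\nu(s)>u$. For large $N$ we thus have $F_{\nu^N}(s)>u^N$, and so $F_{\nu^N}^{-1}(u^N)\leq s$.
\end{proof}

\subsection{Continuity of selection: Proof of Lemma \ref{lem:key}}\label{p:key}

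Let $s\in(0,1)$. The indicator of $\{h\leq s\}$ is continuous at every point $\bx$ where $h$ is continuous and $h(\bx)\neq s$. By \eqref{eq:hilbert} this is almost every point, since $h(\bx)=s$ forces $\bx=H(s)$. Hence $F_{\pi_h^N}(s)\to F_{\pi_h}(s)$ by \eqref{eq:port}. As $|F_{\nu^N}(s)-F_{\pi_h^N}(s)|\leq\|\nu^N-\pi_h^N\stn$, we also have $F_{\nu^N}(s)\to F_{\pi_h}(s)$. Lemma~\ref{lem:quantile} and the continuity of $H$ give the result. \qed

\subsection{Consistency of the forward pass: Proof of Theorem \ref{thm:forward}}\label{p:forward}

We first check that $F_{m_t}^{-1}$ is continuous on $\setX\times(0,1)^d$. Take a sequence of arguments converging in this set, and suppose that the first $i-1$ coordinates of their images converge to those of the image of the limit. By (A2), the $i$-th conditional CDFs then converge pointwise to a strictly increasing CDF, whose inverse has no jump. Lemma~\ref{lem:quantile} gives the convergence of the $i$-th coordinate, and the claim follows by induction on $i$.

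Now let $t\geq1$ and suppose that $\Qh_{t-1}^N\Rightarrow\Q_{t-1}$. By Corollary~\ref{cor:coupling}, there are $(U^N,V^N)\sim\Sop(\bu_t^{1:N})$ converging almost surely to a uniform vector $(U,V)$. Put
\begin{align*}
\hat X^N&=q_{\Qh_{t-1}^N}(U^N),& X^N&=F_{m_t}^{-1}(\hat X^N,V^N),\\
\hat X&=q_{\Q_{t-1}}(U),& X&=F_{m_t}^{-1}(\hat X,V).
\end{align*}
The law of $(\hat X^N,X^N)$ is the empirical measure of the pairs $(\hat\bx_{t-1}^n,\bx_t^n)$, and that of $(\hat X,X)$ is $\Q_{t-1}(\dx')m_t(\bx',\dx)$. Almost surely, $\hat X^N\to\hat X\in\setX$ by Lemma~\ref{lem:key}, and then $X^N\to X\in\setX$ by the first paragraph. For bounded continuous $\varphi$, (A1) and bounded convergence give
\[
\Qh_t^N(\varphi)=\frac{\E[G_t(\hat X^N,X^N)\varphi(X^N)]}{\E[G_t(\hat X^N,X^N)]}
\to\frac{\E[G_t(\hat X,X)\varphi(X)]}{\E[G_t(\hat X,X)]}=\Q_t(\varphi).
\]
The first equality holds for large $N$, since the denominator tends to $Z_t/Z_{t-1}>0$. The same argument without $U^N$, $U$, $\hat X^N$ and $\hat X$ starts the induction at $t=0$. Convergence in the extreme norm follows from Lemma~\ref{lem:polya}. \qed

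\subsection{Consistency of the backward pass: Proof of Theorem \ref{thm:main}}\label{p:main}

\paragraph{The backward kernels.}
For $t\in1:T$, let $\setX_t=\{\bz\in\setX:\Q_{t-1}(g_t(\cdot,\bz))>0\}$. Then $\Q_t(\setX_t)=1$, since $\Q_t$ has a density proportional to $c_t(\bz)\,\Q_{t-1}(g_t(\cdot,\bz))$. We claim that, for $\bz^N\in\setX$,
\begin{equation}\label{eq:kernelcv}
\bz^N\to\bz\in\setX_t\quad\text{implies}\quad\M_t^N(\bz^N,\cdot)\Rightarrow\M_t(\bz,\cdot).
\end{equation}
Indeed, Theorem~\ref{thm:forward} and Corollary~\ref{cor:coupling} provide $Y^N\sim\Qh_{t-1}^N$ converging almost surely to $Y\sim\Q_{t-1}$. The factor $c_t$ cancels in \eqref{eq:kernel}. For bounded continuous $\varphi$, (A3) and bounded convergence therefore give
\[
\M_t^N(\bz^N,\varphi)=\frac{\E[g_t(Y^N,\bz^N)\varphi(Y^N)]}{\E[g_t(Y^N,\bz^N)]}
\to\frac{\E[g_t(Y,\bz)\varphi(Y)]}{\E[g_t(Y,\bz)]}=\M_t(\bz,\varphi),
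\]
the denominators being positive for large $N$ because $\bz\in\setX_t$.

\paragraph{The coupling.}
By Corollary~\ref{cor:coupling}, there are $U_{0:T}^N\sim\Sop(\tilde\bu^{1:N})$ converging almost surely to a uniform vector $U_{0:T}$. Let $S_t^N$ and $X_t^N=H(S_t^N)$, $t\in0:T$, be the output of \eqref{eq:approx} for the input $U_{0:T}^N$. The law of $X_{0:T}^N$ is then $\Sop(\tilde\bx_{0:T}^{1:N})$. Define also
\[
X_T=q_{\Q_T}(U_T),\qquad X_{t-1}=q_{\M_t(X_t,\cdot)}(U_{t-1}),\quad t=T,\dots,1.
\]
By \eqref{eq:decomp}, the law of $X_{0:T}$ is $\Qt_T$. Almost surely, $U_T\notin J(\Q_T)$ and
\begin{equation}\label{eq:good}
X_t\in\setX_t,\qquad U_{t-1}\notin J\big(\M_t(X_t,\cdot)\big),\qquad t\in1:T.
\end{equation}
The first property holds because the law of $X_t$ is absolutely continuous with respect to $\Q_t$, by \eqref{eq:kernel}. The second follows from Fubini's theorem: the set $J(\M_t(X_t,\cdot))$ is countable and depends only on $U_{t:T}$, which is independent of $U_{t-1}$. (The event is measurable, since $(\bz,u)\mapsto F^{-1}_{\M_t(\bz,\cdot)_h}(u)$ is Borel by \eqref{eq:galois}, and so is its right limit in $u$.)

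\paragraph{The induction.}
Fix an outcome for which $U_{0:T}^N\to U_{0:T}$, $U_T\notin J(\Q_T)$ and \eqref{eq:good} holds. Theorem~\ref{thm:forward}, the first part of \eqref{eq:close} and Lemma~\ref{lem:key} give $X_T^N\to X_T$.

Suppose that $X_t^N\to X_t$ for some $t\geq1$. Since $\setX$ is open in $[0,1]^d$, we have $X_t^N\in\setX$ for large $N$. By \eqref{eq:kernelcv} and \eqref{eq:close},
\[
\M_t^N(X_t^N,\cdot)\Rightarrow\M_t(X_t,\cdot)\ll\lambda_d,\qquad
\|K_t^N(S_t^N,\cdot)-\M_t^N(X_t^N,\cdot)_h\stn\to0.
\]
As $U_{t-1}^N\to U_{t-1}\notin J(\M_t(X_t,\cdot))$, Lemma~\ref{lem:key} gives $X_{t-1}^N\to X_{t-1}$.

Thus $X_{0:T}^N\to X_{0:T}$ almost surely. It follows that $\Sop(\tilde\bx_{0:T}^{1:N})\Rightarrow\Qt_T$, and Lemma~\ref{lem:polya} completes the proof. \qed

\subsection{Marginal smoothing and random point sets: Proof of Corollary \ref{cor:other}}\label{p:cor}

For Part~1, apply the argument of Appendix~\ref{p:main} to the pass \eqref{eq:back}, with $U_{0:T}^N=U_{0:T}$ for all $N$. The law of $X_{0:T}^N$ is now $\Qt_T^N$, so $\Qt_T^N\Rightarrow\Qt_T$. The marginals then converge weakly too, and Lemma~\ref{lem:polya} applies to each of these limits.

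For Part~2, every subsequence of values of $N$ has a further subsequence along which all the discrepancies tend to zero almost surely. The proofs of Theorems~\ref{thm:forward} and~\ref{thm:main} apply along any subsequence. Together with \eqref{eq:port}, applied to $\varphi$ extended by zero, they show that $\Sop(\tilde\bx_{0:T}^{1:N})(\varphi)\to\Qt_T(\varphi)$ almost surely along the further subsequence. The whole sequence therefore converges in probability, and in $L_p$ because it is bounded. Finally, under the condition on the variances, $\Sop(\tilde\bu^{1:N})(C)\to\lambda_{T+1}(C)$ in $L_2$ for every cube $C$. Inequality \eqref{eq:grid} then gives $\limsup_N\E[D(\tilde\bu^{1:N})]\leq2(T+1)/L$ for every $L$. \qed

\end{document}
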